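\documentclass{llncs}

\usepackage{amssymb,amsmath}

\def \Sum {{\sf{SUM}}}
\def \poa {{\sf PoA}}

\begin{document}

\title{A Short Proof of the Tight $17/3$ Bound for\\ Linear Congestion Games with\\ Restricted Altruistic Social Context}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We revisit the inefficiency of pure Nash equilibria in linear congestion games with restricted altruistic social context. Here each player $i$ minimizes her own cost plus a fraction $\gamma_{ij}\in[0,1]$ of the cost of every other player $j$. Bil\`o \cite{B13} proved that the worst-case price of anarchy of these games is exactly $17/3$, even for load balancing games with a symmetric boolean matrix $(\gamma_{ij})$. We give a short, self-contained proof of this theorem. The main simplification is in the lower bound. We build a forest in which a single equation both defines the latencies and certifies the equilibrium, and in which every level, apart from the first and the last, costs $17$ at the equilibrium and $3$ in an alternative profile.
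\end{abstract}

\section{Introduction}

In a {\em congestion game}, a model due to Rosenthal \cite{R73}, every player picks a set of resources and pays, on each of them, a latency determined by the number of its users. The {\em price of anarchy} (Koutsoupias and Papadimitriou \cite{KP99}) is the largest factor by which the total cost of a pure Nash equilibrium exceeds the optimum. For selfish players and linear latencies its worst-case value is $5/2$, by the results of Awerbuch {\em et al.} \cite{AAE05} and Christodoulou and Koutsoupias \cite{CK05}. Caragiannis {\em et al.} \cite{CFKKM11} showed that this value is already approached by {\em load balancing games}, where every strategy is a single resource.

\medskip

\noindent{\bf Motivations and Previous Related Works.}
Anagnostopoulos {\em et al.} \cite{ABKS13} described the players' concern for one another by a matrix $\Gamma=(\gamma_{ij})$, where $\gamma_{ij}$ is the weight that player $i$ gives to the cost of player $j$. In a {\em restricted altruistic social context}, the weights are non-negative and nobody values another player above herself. For linear latencies they bounded the price of anarchy in this case by $7$. For boolean weights given by an undirected graph, Bil\`o {\em et al.} \cite{BCFG13} had placed it between $5$ and $17/3$.

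Bil\`o \cite[Theorems 4 and 5]{B13} proved that $17/3$ is an upper bound for every restricted altruistic social context, and that it cannot be improved even for load balancing games with a symmetric boolean matrix. The upper bound is obtained by linear programming duality, but most of the work lies in the lower bound. It adapts a construction from \cite{CFKKM11} and attaches deep binary trees to the leaves of a deep ternary tree. The latencies are given by three formulas, the equilibrium condition is checked for four classes of players, and the ratio is extracted from four geometric sums.

At about the same time, Rahn and Sch\"afer \cite{RS13} derived the upper bound, also for coarse correlated equilibria, by a short smoothness argument in the sense of Roughgarden \cite{R09}. They showed tightness by a chain of blocks, each inner block costing $17$ at the equilibrium and $3$ at the optimum. However, their players use several resources at once and their matrix is not symmetric, so this example does not give the lower bound of \cite{B13}.

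The same constant also occurs without social context, as the competitive ratio of greedy load balancing with unweighted players and linear latencies (Suri {\em et al.} \cite{STZ07} and Caragiannis {\em et al.} \cite{CFKKM11}). Still without social context, Bil\`o and Vinci \cite{BV22} gave parametric load balancing instances which are tight for broad classes of latency functions.

\medskip

\noindent{\bf Our Contribution.}
We prove both of the above bounds of \cite{B13} at full strength, without relying on any earlier result.

The new ingredient is the lower bound instance. As in \cite{B13,CFKKM11}, resources are nodes and players are edges, and as in \cite{B13} the internal nodes have two or three children. Instead of stacking a ternary phase on a binary one, we mix the two kinds of node on each level, so that {\em exactly one node in each family of non-leaf siblings is ternary}. With this rule the costs do not change from one level to the next. Thus the pattern ``$17$ against $3$'' of \cite{RS13} is realized with singleton strategies and a symmetric boolean matrix. One equation verifies the equilibrium for all players, no geometric sum arises, and depth $h$ gives the ratio $17h/(3h+14)$.

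For the upper bound we follow the known argument of \cite{B13,BCFG13,RS13}, written out directly. The numerical inequality behind it is also theirs. We verify it by one identity, in place of the discriminant computation and case distinction of \cite{B13}.

\section{Preliminaries}

A {\em linear congestion game} $\cal G$ has finitely many players and a finite set $E$ of resources. Resource $e$ has latency $\ell_e(x)=\alpha_e x+\beta_e$, where $\alpha_e,\beta_e\geq 0$; we call $\alpha_e$ its {\em slope}. Player $i$ has a non-empty set of strategies $S_i\subseteq 2^E$. If all strategies are singletons, $\cal G$ is a {\em load balancing game}. For a profile $S=(s_i)_i$, let $n_e(S)$ count the players $i$ with $e\in s_i$. The cost of player $i$ and the social cost are
$$c_i(S)=\sum_{e\in s_i}\ell_e(n_e(S)),\qquad
\Sum(S)=\sum_i c_i(S)=\sum_{e\in E}\left(\alpha_e n_e(S)^2+\beta_e n_e(S)\right).$$

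A {\em restricted altruistic social context} is a matrix $\Gamma=(\gamma_{ij})$, indexed by the players, with $\gamma_{ii}=1$ and $0\leq\gamma_{ij}\leq 1$.\footnote{This is the normalization adopted in \cite{B13}. A matrix with $0\leq\gamma_{ij}\leq\gamma_{ii}$ and positive diagonal is brought to this form by rescaling its rows, which preserves every player's preferences.} In the game $({\cal G},\Gamma)$, player $i$ minimizes $\widehat{c}_i(S)=\sum_j\gamma_{ij}c_j(S)$. Write $S_{-i}\diamond t$ for the result of switching player $i$ to strategy $t$ in $S$. Then $S$ is a {\em pure Nash equilibrium} if $\widehat{c}_i(S)\leq\widehat{c}_i(S_{-i}\diamond t)$ for all $i$ and all $t\in S_i$. The {\em price of anarchy} $\poa({\cal G},\Gamma)$ is the least $\rho\geq 1$ such that $\Sum(K)\leq\rho\,\Sum(O)$ for every pure Nash equilibrium $K$ and every profile $O$.

As in \cite{RS13}, it is convenient to compare a profile with the situation in which one player is absent. Remove player $i$ from $S$ and let her re-enter with strategy $t$. On each $e\in t$ she pays $\alpha_e+\beta_e$, plus $\alpha_e$ for every other user $j$ of $e$, and she raises the cost of every such $j$ by $\alpha_e$. Hence, up to an additive term independent of $t$, the value $\widehat{c}_i(S_{-i}\diamond t)$ equals
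\begin{equation}\label{eq-entry}
m_i(S,t):=\sum_{e\in t}\Bigg(\alpha_e+\beta_e+\alpha_e\sum_{j\neq i:\,e\in s_j}(1+\gamma_{ij})\Bigg).
\end{equation}
So $S$ is a pure Nash equilibrium if and only if $m_i(S,s_i)\leq m_i(S,t)$ for all $i$ and all $t\in S_i$.

\section{Inefficiency of Pure Nash Equilibria}

We begin with the upper bound, whose equality cases will guide the construction of the lower bound.

\begin{theorem}[\cite{B13,RS13}]\label{ub}
If $\cal G$ is a linear congestion game and $\Gamma$ is a restricted altruistic social context, then $\poa({\cal G},\Gamma)\leq\frac{17}{3}$.
\end{theorem}
\begin{proof}
Let $K=(k_i)_i$ be a pure Nash equilibrium and $O=(o_i)_i$ any profile, and put $K_e=n_e(K)$ and $O_e=n_e(O)$. Using $0\leq\gamma_{ij}\leq 1$ in (\ref{eq-entry}), we get
$$c_i(K)\leq m_i(K,k_i)\leq m_i(K,o_i)\leq\sum_{e\in o_i}\left(\alpha_e(2K_e+1)+\beta_e\right).$$
Summing over the players gives
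\begin{equation}\label{eq-sum}
\Sum(K)\leq\sum_{e\in E}\left(\alpha_e O_e(2K_e+1)+\beta_e O_e\right).
\end{equation}
For non-negative integers $x$ and $y$, consider the identity
\begin{equation}\label{eq-id}
\begin{split}
&2x^2+17y^2-5y(2x+1)\\
&\qquad=(x-2y)(x-2y-1)+(3y-x)(3y-x-1)+4y(y-1).
\end{split}
\end{equation}
A product of two consecutive integers is never negative, so $5y(2x+1)\leq 2x^2+17y^2$. Trivially, also $5y\leq 2x+17y$. Applying these two bounds in (\ref{eq-sum}) with $(x,y)=(K_e,O_e)$ yields $5\,\Sum(K)\leq 2\,\Sum(K)+17\,\Sum(O)$, which is the claim.\qed
\end{proof}

The right-hand side of (\ref{eq-id}) vanishes at $(x,y)=(3,1)$ and $(x,y)=(2,1)$. Per unit of slope, a resource of the first kind adds $9$ to the left-hand side of (\ref{eq-sum}) and $7$ to the right-hand side, while one of the second kind adds $4$ and $5$. To balance the two sides, the total slopes of the two kinds should therefore be in proportion $1:2$. The next construction keeps this proportion on every level above the leaves.

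\begin{theorem}[\cite{B13}]\label{lb}
For every $\epsilon>0$, there are a linear load balancing game $\cal G$ and a symmetric boolean matrix $\Gamma$ with unit diagonal such that $\poa({\cal G},\Gamma)\geq\frac{17}{3}-\epsilon$.
\end{theorem}
\begin{proof}
{\em The game.} Fix $h\geq 1$ and build a forest with levels $0,\ldots,h$. The nodes on level $h$ are leaves, and every other node is {\em ternary} (three children) or {\em binary} (two children). Level $0$ consists of one ternary root and one binary root. Each node on levels $0,\ldots,h-2$ has exactly one ternary child, its other children being binary. Let $d_v\in\{0,2,3\}$ be the number of children of node $v$.

Each node $v$ is a resource with latency $\alpha_v x$. The ternary root has slope $1$, the binary root has slope $2$, and the other slopes are defined from the top down by
\begin{equation}\label{eq-rule}
(2d_v+1)\,\alpha_v=d_u\,\alpha_u\qquad\mbox{whenever $u$ is the parent of $v$.}
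\end{equation}
For each non-root node $v$ there is a player, also called $v$, with the two strategies $k_v=\{u\}$ and $o_v=\{v\}$, where $u$ is the parent of $v$. Set $\gamma_{vw}=0$ if $v$ and $w$ are distinct siblings, and $\gamma_{vw}=1$ otherwise. This matrix is symmetric and boolean, with unit diagonal. Let $K=(k_v)_v$ and $O=(o_v)_v$.

\smallskip

\noindent{\em The equilibrium.} In $K$, the users of each resource are its children. Player $v$, with parent $u$, gives weight $0$ to the other $d_u-1$ users of $u$ and weight $1$ to the $d_v$ users of $v$. By (\ref{eq-entry}) and (\ref{eq-rule}),
$$m_v(K,k_v)=d_u\alpha_u=(2d_v+1)\alpha_v=m_v(K,o_v),$$
so $K$ is a pure Nash equilibrium.

\smallskip

\noindent{\em The costs.} We claim that, on each of the levels $0,\ldots,h-1$, the slopes of the ternary nodes add up to $1$ and those of the binary nodes add up to $2$. This is true on level $0$. Suppose that it is true on a level $r\leq h-2$. By (\ref{eq-rule}), a node $u$ on level $r$ has one ternary child of slope $d_u\alpha_u/7$ and $d_u-1$ binary children of slope $d_u\alpha_u/5$ each. The two totals on level $r+1$ are therefore
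$$\frac{3\cdot 1+2\cdot 2}{7}=1\qquad\mbox{and}\qquad\frac{6\cdot 1+2\cdot 2}{5}=2,$$
which proves the claim.

In $K$, resource $u$ contributes $d_u^2\alpha_u$ to the social cost. So each of the levels $0,\ldots,h-1$ contributes $9\cdot 1+4\cdot 2=17$, and $\Sum(K)=17h$.

In $O$, the roots are unused and every other resource has one user. So each of the levels $1,\ldots,h-1$ contributes $1+2=3$. A node $u$ on level $h-1$ has $d_u$ leaves of slope $d_u\alpha_u$ as children, so level $h$ contributes $\sum_u d_u^2\alpha_u=17$, the sum being over level $h-1$. Hence $\Sum(O)=3(h-1)+17$ and
$$\poa({\cal G},\Gamma)\geq\frac{17h}{3h+14},$$
which tends to $17/3$ as $h$ grows.\qed
\end{proof}

\section{Conclusions}

We have reproved that the worst-case price of anarchy of linear congestion games with restricted altruistic social context is $17/3$, already for load balancing games with a symmetric boolean matrix. Once the equilibrium condition is written in the form (\ref{eq-entry}), the upper bound comes from the identity (\ref{eq-id}), and the lower bound from the fact that the slope totals $(1,2)$ reproduce themselves from one level to the next. The results of \cite{B13} on the existence of equilibria, on the price of stability and on special matrices are neither used nor revisited here.

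The simpler analysis is paid for in the size of the instances, which plays no role in the theorem. To come within $\epsilon$ of $17/3$, our estimate needs depth $\Theta(1/\epsilon)$, and hence a number of players exponential in $1/\epsilon$, whereas depth $O(\log(1/\epsilon))$ suffices for the tree of \cite{B13}.

\end{document}
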